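# Asymptotically Sharp Order Barriers of the Newton-Raphson Controller for a Class of Differentially Flat Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-Raphson controller steers a predicted output to a reference signal. When the predictor freezes the input of a chain of integrators, the loop is stable only up to order four. We determine how this barrier moves when the predicted input is a polynomial with $m$ coefficients. If the prediction is matched to the reference at $m$ look-ahead times, the largest order stabilized by any choice of times is $\lfloor m+\kappa m^{1/3}-1+O(m^{-1/3})\rfloor$, where $\kappa=3.2142\ldots$. For all sufficiently large $m$, coincident times are optimal. If the prediction is matched by least squares over the horizon, as in continuous-time generalized predictive control, the threshold is asymptotic to $m/2$. Whatever the input shapes, a linear feedback formed from $m$ samples of the predicted free response stabilizes only $O(m)$ integrators. Apart from the borderline case of imaginary poles, the two thresholds decide $\alpha$-stability over compact sets for flat plants that are globally linearizable by static feedback. The first also decides local stability, at short horizons and high solver speeds, for plants whose linearization is minimum phase and has a vector relative degree.

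## I. Introduction

Predictive tracking controllers replace the design of feedback gains by a simple requirement: the predicted output should agree with the future reference. The future input is described by a few parameters, and the cost of the controller grows with their number. Agreement of the prediction does not imply stability, however. It is therefore important to know how many parameters a plant of a given order requires.

The Newton-Raphson controller of Wardi et al. [1] uses one parameter per input. It predicts with the input held constant and solves the matching equation by a Newton flow. Niu, Wardi and Abdallah [2] studied it on differentially flat systems [3]. They established local regulation and, at infinite solver speed, tracking of the prediction, for chains of at most four integrators. They also observed that it fails at order five. The $\alpha$-stability result of Ali Sabry and Notomista [4] for chains of integrators stops at the same order. The cause is that the Taylor polynomials of $e^s$ are Hurwitz only up to degree four.

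The natural remedy is a richer predicted input. Polynomial inputs matched at several future times come from predictive functional control [5]. Polynomial predictions fitted by least squares give the nonlinear generalized predictive controller of Chen, Ballance and Gawthrop [6]. They showed that stability depends only on the relative degree and the control order, and tested it case by case for low degrees. To our knowledge, the limits of neither scheme were known for large orders. One special case of point matching leads to the Padé numerators of the exponential. Saff and Varga [7]–[9] located the zeros of these polynomials, and their Airy asymptotics are known [10], [11]. Those results give no information about other look-ahead times.

Our analysis has three parts. For point matching, we optimize over all look-ahead times and find the largest stabilizable order when the number $m$ of parameters is large (Proposition 1). We also show that no other input shapes improve on linear growth in $m$ (Proposition 2). For least-squares matching, we prove that a large order $p$ requires asymptotically $2p$ parameters, and that this many suffice (Proposition 3). Point matching is thus asymptotically twice as economical. Finally, standard singular perturbation arguments carry the results to two classes of nonlinear plants at finite solver speed (Propositions 4 and 5).

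## II. Tracking Control with Polynomial Prediction

Consider the plant
$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$
where $x\in\mathbb R^n$, $u,y\in\mathbb R^M$, and $f,h$ are smooth. We write $\mathbb H=\{s:\operatorname{Re}s>0\}$. A polynomial is *Hurwitz* if all of its zeros have negative real parts.

**Assumption 1**: There are integers $p_1,\dots,p_M\ge1$, a smooth diffeomorphism $z=\Phi(x)$ of $\mathbb R^n$, and a smooth diffeomorphism $(x,u)\mapsto(x,v)$ of $\mathbb R^{n+M}$ with the following property. The vector $z$ consists of the derivatives $y_i^{(k)}$, $0\le k<p_i$, and $y_i^{(p_i)}=v_i$.

We call $p_i$ the *order* of the $i$-th output. Each output has its own predictor, so we drop the index $i$. Fix $m\ge1$ and let the future flat input be a polynomial of degree less than $m$. The prediction of $y(t+\tau)$ is then
$$\tilde y(\tau)=\sum_{k=0}^{p-1}y^{(k)}(t)\frac{\tau^k}{k!}+v(t)\frac{\tau^p}{p!}+\sum_{k=1}^{m-1}c_k(t)\tau^{p+k}.\tag{2}$$
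We consider two ways of matching it to a reference $r$.

*Point matching* uses look-ahead times $0<T_1\le\dots\le T_m=T$ and requires
$$\tilde y(T_j)=r(t+T_j),\qquad j=1,\dots,m.\tag{3}$$
At a time that is listed $k$ times, the derivatives of orders $0,\dots,k-1$ are matched. The times are *coincident* if they are all equal.

*Least-squares matching* minimizes $\int_0^T(\tilde y(\tau)-r(t+\tau))^2d\tau$, and so requires
$$\int_0^T\tau^{p+j-1}\tilde y(\tau)\,d\tau=\int_0^T\tau^{p+j-1}r(t+\tau)\,d\tau,\qquad j=1,\dots,m.\tag{4}$$

Let $\vartheta$ collect $u$ and the coefficients $c_k$ of all outputs, and stack the matching equations as $g(x,\vartheta)=\mathbf r(t)$. In the terminology of [2], the *Dynamical Newton-Raphson Controller* (DNRC) is
$$\dot\vartheta=-\alpha\Big(\frac{\partial g}{\partial\vartheta}\Big)^{-1}\big(g(x,\vartheta)-\mathbf r(t)\big),\qquad\alpha>0,\tag{5}$$
while the *Statical Newton-Raphson Controller* (SNRC) solves $g=\mathbf r$ exactly. Point matching with $m=1$ gives the controllers of [2]. The SNRC with least-squares matching is the controller of [6] with control order $m-1$.

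We use the stability notion of [1], [2], specialized to compact sets of initial conditions and bounded references.

**Definition 1** (*$\alpha$-stability*): The loop (1), (5) is $\alpha$-stable over a compact set $\mathcal F$ of initial conditions and a family $\mathcal G$ of references if the following holds. There is a compact set, on which $\partial g/\partial\vartheta$ is nonsingular, that contains all the corresponding trajectories for all sufficiently large $\alpha$.

Put $\xi_j=1/T_j$ and define polynomials $\chi_p$ by
$$\sum_{p\ge0}\chi_p(s)w^p=\frac{e^{sw}}{Q(w)},\qquad Q(w)=\prod_{j=1}^m(1-\xi_jw).\tag{6}$$
Put $N=p+m$ and define $\Lambda(s)=\sum_{k=0}^p\lambda_ks^k$ by
$$\lambda_0=1,\qquad\frac{\lambda_{k+1}}{\lambda_k}=\frac{(p-k)(p+k+1)}{(k+1)(N-k-1)(N+k+1)}.\tag{7}$$

**Lemma 1**: Under Assumption 1, $\partial g/\partial\vartheta$ is everywhere nonsingular and $(x,\vartheta)\mapsto(z,g)$ is a diffeomorphism. Under the SNRC with $r=0$, each output obeys a linear differential equation of order $p$. Its characteristic polynomial is proportional to $\chi_p(s)$ for point matching, and to $\Lambda(Ts)$ for least-squares matching.

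**Proof**: A nonzero polynomial $\tau^p\mu(\tau)$ with $\deg\mu<m$ cannot have $m$ positive zeros, and it is not orthogonal to itself. Hence $g$, which is linear in $(z,v,c)$, is invertible in $(v,c)$. This proves the first statement.

Let $r=0$. The coefficients of $\tilde y$ are $\tilde y_k=y^{(k)}/k!$ for $k\le p$. Under (3), $\tilde y/Q$ is a polynomial of degree less than $p$. The vanishing of its coefficient of $\tau^p$ is the equation $\chi_p(d/dt)y=0$.

For (4), scale time so that $T=1$. The rational function $\sum_{k<N}\tilde y_k/(\sigma+k)$ vanishes at $\sigma=p+1,\dots,N$. Multiply it by $\prod_{l=p+1}^{N-1}(\sigma+l)/\prod_{l=p+1}^N(l-\sigma)$. The product is $O(\sigma^{-2})$ at infinity and has poles only at $0,-1,\dots,-p$. Its residues sum to zero, so
$$\sum_{k=0}^p\frac{(N-1-k)!\,(p+k)!}{(p-k)!\,(N+k)!}\,\frac{y^{(k)}}{k!}=0.$$
These coefficients have the ratios (7). $\blacksquare$

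## III. Stability Analysis for Point Matching

Multiplying all look-ahead times by a common factor only rescales the zeros of $\chi_p$. Also $d\chi_p/ds=\chi_{p-1}$. By the Gauss–Lucas theorem, times that stabilize order $p$ therefore stabilize every lower order.

**Definition 2** (*Order barrier*): $P(m)$ is the supremum of the orders $p$ for which $\chi_p$ is Hurwitz for some choice of $m$ look-ahead times.

The observation of [2] is that $P(1)=4$. Let $\chi_p^0$ denote $\chi_p$ when all $T_j=1$:
$$\chi_p^0(s)=\sum_{k=0}^p\binom{p-k+m-1}{m-1}\frac{s^k}{k!}.$$
This is proportional to the numerator of the Padé approximant to $e^s$ with numerator degree $p$ and denominator degree $m-1$. We use the following results of Saff and Varga.

- **(S1)** $\chi_p^0$ is Hurwitz if $p\le m+3$ [7].
- **(S2)** $\chi_p^0$ has no zero with $(\operatorname{Im}s)^2<4m(\operatorname{Re}s+m)$ [8], and all of its zeros satisfy $|s|<p+m+1/3$ [9].

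In particular, every zero of $\chi_p^0$ satisfies
$$2m+\operatorname{Re}s\le|s|\le p+m+1.\tag{8}$$
Let $a_1>a_2>\cdots$ be the zeros of the Airy function $\operatorname{Ai}$, all of which are real and simple. Here $a_1=-2.3381\ldots$. Set
$$\kappa=2^{-1/3}\sqrt3\,|a_1|=3.2142\ldots$$

**Proposition 1**: As $m\to\infty$,
$$P(m)=\big\lfloor m+\kappa m^{1/3}-1+O(m^{-1/3})\big\rfloor.\tag{9}$$
Moreover, there is $m_0$ such that the following hold for every $m\ge m_0$:

1. Coincident times make $\chi_p$ Hurwitz for every $p\le P(m)$.
2. If $p\ge P(m)+2$, then $\chi_p$ has a zero in $\mathbb H$ for every choice of times.

**Proof**: We first show that the times of a stable controller of high order must cluster. We then follow one zero of $\chi_p$ and show that any spread within the cluster moves it to the right. Both parts use the point $w_*=(1-i)/2$ and the identity, valid for real $\xi$,
$$\operatorname{Re}\frac{\xi}{1-\xi w_*}=1-\Delta(\xi),\qquad\Delta(\xi):=\frac{2(\xi-1)^2}{1+(\xi-1)^2}.\tag{10}$$

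*Step 1: Clustering.* Consider a sequence of controllers with $p\to\infty$ and $m\le p$, such that $\chi_p$ has no zero in $\mathbb H$. We claim that, after a rescaling of time,
$$\sum_j\xi_j=m,\qquad V:=\sum_j(\xi_j-1)^2=o(p),\qquad\limsup\max_j\xi_j\le2.\tag{11}$$
It suffices to prove this along a subsequence of any given subsequence.

For the moment, scale so that $\max_j\xi_j=1$. We may assume that $p^{-1}\sum_j\delta_{\xi_j}$ converges weakly to a measure $\nu$ on $[0,1]$ of mass at most one. The logarithmic derivative
$$G_p(\sigma)=\frac{\chi_{p-1}(p\sigma)}{\chi_p(p\sigma)}$$
maps $\mathbb H$ into $\mathbb H$. The Taylor coefficients of $1/Q$ are positive, and they are nondecreasing because $1-w$ is a factor of $Q$. Hence
$$0<G_p(\sigma)\le\min(1,1/\sigma)\qquad(\sigma>0).\tag{12}$$
By Montel's theorem we may assume that $G_p\to G$ locally uniformly in $\mathbb H$, with $\operatorname{Re}G\ge0$.

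The ratios $R_k=\chi_{p-k}(p\sigma)/\chi_p(p\sigma)$ satisfy $R_{k+1}=G_pR_k+p^{-1}dR_k/d\sigma$. Thus $R_k\to G^k$ for each fixed $k$. Positivity of the coefficients also gives $0\le R_k\le\sigma^{-k}$ for $\sigma>0$. Differentiating (6) in $w$ yields
$$p\chi_p=s\chi_{p-1}+\sum_{k=1}^p\Big(\sum_j\xi_j^k\Big)\chi_{p-k}.$$
Put $s=p\sigma$ with $\sigma>1$ and divide by $p\chi_p$. Dominated convergence gives $1=\sigma G+\int\xi G(1-\xi G)^{-1}d\nu(\xi)$. Therefore $G(\sigma)>0$ and
$$\sigma=S(G(\sigma)),\qquad S(w):=\frac1w-\int\frac{\xi\,d\nu(\xi)}{1-\xi w}.$$
By (12), $G$ takes every small positive value on $(1,\infty)$, so
$$G(S(w))=w\tag{13}$$
for small $w>0$. By analytic continuation, (13) persists along every path from such points on which $S$ is analytic and $\operatorname{Re}S>0$. In particular, it holds for small $w$ with $|\arg w|\le\pi/4$.

On the ray $w=\rho w_*$, $\rho>0$, identity (10) gives
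$$\rho\operatorname{Re}S(\rho w_*)=1-\nu([0,1])+\int\Delta(\rho\xi)\,d\nu(\xi)\ge0.\tag{14}$$
Suppose that this is positive for every $\rho$. Then (13) holds on the whole ray. As $\rho\to\infty$, dominated convergence gives $wS(w)\to1+\nu((0,1])$. Hence $\arg S(w)\to\pi/4$, while $\operatorname{Re}G(S(w))=\rho/2\to\infty$. This is impossible, because (12) and Harnack's inequality bound $\operatorname{Re}G$ on the sector $|\arg\sigma|\le\pi/3$.

Thus (14) vanishes for some $\rho$, and $\nu$ is a unit mass at $\bar\xi=1/\rho$. Now $S$ is analytic and positive on $(0,1/(2\bar\xi))$. By (12) and (13), $w\le1$ on that interval, so $\bar\xi\ge1/2$. Dividing the $\xi_j$ by their mean proves (11).

*Step 2: An Airy approximation.* Consider any sequence that satisfies (11), with $p\to\infty$ and
$$d:=p+1-m=O(p^{1/3}).$$
Coincident times, for which $V=0$, are included. We may assume that all $\xi_j\le2.1$. On $\mathcal D=\mathbb C\setminus[1/2.1,\infty)$ define, for $0\le\lambda\le1$,
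$$F(w)=\sum_j\big[\log(1-w)-\log(1-\xi_jw)\big],\qquad W(w)=\frac{e^{\lambda F(w)}}{w^{p+1}(1-w)^m}.$$
Since $\sum_j(\xi_j-1)=0$, Taylor's formula in $\xi_j$ gives $F=O(V)=o(p)$ on compact subsets of $\mathcal D$. For $K$ analytic in $\mathcal D$, put
$$I[K](s)=\frac1{2\pi i}\oint_{\mathcal C}K(w)e^{sw}W(w)\,dw,$$
where $\mathcal C\subset\mathcal D$ winds once around the origin. Then $I[1]$ equals $\chi_p^0$ at $\lambda=0$ and $\chi_p$ at $\lambda=1$. All estimates below are uniform in $\lambda$.

If $s/p\to2i$, then locally uniformly in $\mathcal D\setminus\{0\}$,
$$p^{-1}\log|e^{sw}W(w)|\to\varphi(w):=-2\operatorname{Im}w-\log|w(1-w)|.$$
Let $\mathcal C$ run straight from $-i$ to $w_*$, vertically from $w_*$ to $e^{i\pi/3}$, and counterclockwise along the unit circle back to $-i$. To stay in $\mathcal D$, it passes to the left of $1/2$ on a semicircle of radius $1/20$. We have $\varphi(w_*)=1+\log2>1.69$, and:

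- On $w=w_*-(1+i)\rho/2$, $0\le\rho\le1$, the derivative is $d\varphi/d\rho=-\rho^2(1-\rho)/[(1+\rho)(1+\rho^2)]$.
- On $w=1/2+i\rho$, the derivative is $d\varphi/d\rho=-2(\rho+1/2)^2/(\rho^2+1/4)$.
- On the semicircle, $\varphi\le0.1-\log0.2475<1.5$.
- On the arc, $\varphi\le2-\log\sqrt2<1.66$.

So $w_*$ is the unique maximum point of $\varphi$ on $\mathcal C$.

Near $w_*$ let $L=\log W$. The first four derivatives of $L/p$ at $w_*$ tend to $-2i$, $0$, $-8i$ and $-48$. By Hurwitz's theorem, $L''$ has a unique zero $w_c$ near $w_*$, and $w_c\to w_*$. Define
$$s_c=-L'(w_c),\qquad\gamma^3=-\frac2{L'''(w_c)},\qquad\epsilon=\frac{\gamma^4L''''(w_c)}{24}=O(p^{-1/3}),$$
where we take the root $\gamma\sim e^{-i\pi/6}(4p)^{-1/3}$. Translate $\mathcal C$ by $w_c-w_*$, and substitute $s=s_c+\zeta/\gamma$ and $w=w_c+\gamma\tau$. In a small fixed disc about $w_c$,
$$s(w-w_c)+L(w)-L(w_c)=\zeta\tau-\tau^3/3+\epsilon\tau^4+O(p^{-2/3}|\tau|^5).$$
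The incoming and outgoing segments have $\arg\tau\to-7\pi/12$ and $\arg\tau\to2\pi/3$. If the disc is small enough, the real part of this exponent on the two segments is at most $|\zeta\tau|-|\tau|^3/10$. The rest of the contour contributes an exponentially small relative amount.

Recall that
$$\operatorname{Ai}(\zeta)=\frac1{2\pi i}\int_{\infty e^{-2\pi i/3}}^{\infty e^{2\pi i/3}}e^{\zeta\tau-\tau^3/3}d\tau,$$
where either end may be rotated by less than $\pi/6$. Put $A=\gamma e^{sw_c}W(w_c)$. Expanding the integrand gives, uniformly for bounded $\zeta$,
$$I[1]=A\big(\operatorname{Ai}(\zeta)+\epsilon\operatorname{Ai}''''(\zeta)+O(p^{-2/3})\big),\tag{15}$$
$$I[K-K(w_c)]=A\gamma\big(K'(w_c)\operatorname{Ai}'(\zeta)+O(p^{-1/3})\|K\|\big).\tag{16}$$
Here $\|K\|$ is the maximum of $|K|$ on a fixed compact neighborhood of $\mathcal C$ in $\mathcal D$.

By Rouché's theorem, $I[1]$ has exactly one zero $s_\lambda$ whose coordinate $\zeta$ lies in a small fixed disc about $a_1$. This zero is simple, so it is differentiable in $\lambda$. Since $\operatorname{Ai}''''=2\operatorname{Ai}'+\zeta^2\operatorname{Ai}$, its coordinate is
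$$\zeta=a_1-2\epsilon+O(p^{-2/3}).\tag{17}$$

*Step 3: Spreading the times moves this zero to the right.* Differentiate $I[1](s_\lambda)=0$ in $\lambda$. At $s_\lambda$ we have $I[K]=I[K-K(w_c)]$, so (16) gives
$$\frac{ds_\lambda}{d\lambda}=-\frac{I[F]}{I[w]}=-F'(w_*)+o(1)\,V.$$
By (10) and the bound $|\xi_j-1|\le1.1$,
$$-\operatorname{Re}F'(w_*)=\sum_j\Delta(\xi_j)\ge0.9\,V.$$
Hence, for large $p$, the zero $s_1$ of $\chi_p$ and the zero $s_0$ of $\chi_p^0$ satisfy
$$\operatorname{Re}s_1\ge\operatorname{Re}s_0+V/2.\tag{18}$$

*Step 4: Coincident times.* For $\lambda=0$, direct computation gives
$$w_c=\frac{\sqrt{p+1}}{\sqrt{p+1}+i\sqrt m},\qquad s_c=\big(\sqrt{p+1}+i\sqrt m\big)^2,\qquad\operatorname{Re}s_c=d.$$
Since $m/p=1+O(p^{-2/3})$, we also have
$$1/\gamma=e^{i\pi/6}(4p)^{1/3}+O(p^{-1/3}),\qquad\epsilon/\gamma=i/2+O(p^{-2/3}).$$
Then (17) yields
$$\operatorname{Re}s_0=d-\kappa p^{1/3}+O(p^{-1/3}).\tag{19}$$
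Fuller expansions of such zeros are given in [11].

We claim that, for large $p$, $\chi_p^0$ is Hurwitz whenever $\operatorname{Re}s_0<0$. Otherwise, along a subsequence with $\operatorname{Re}s_0<0$, it has a zero $s$ with $\operatorname{Re}s\ge0$ and $\operatorname{Im}s\ge0$. By (8), $\operatorname{Re}s\le d$ and $|s|=2p+O(p^{1/3})$. Thus $s=s_c+O(p^{1/3})$, and the coordinate $\zeta$ of $s$ is bounded. By (15), it tends to some $a_k$ along a further subsequence. Since $s\ne s_0$, we have $k\ge2$. But then $\operatorname{Re}(s-s_0)\sim(a_k-a_1)\operatorname{Re}(1/\gamma)<0$, a contradiction.

*Step 5: Conclusion.* The sequence in Step 4 was arbitrary. Its conclusions therefore hold uniformly for $m\le p\le m+4m^{1/3}$ as $m\to\infty$. In this range,
$$\operatorname{Re}s_0=p+1-m-\kappa m^{1/3}+O(m^{-1/3}).$$
Hence the largest order $P_0(m)$ stabilized by coincident times satisfies (9). Moreover, for large $m$, $\operatorname{Re}s_0\ge0$ at $p=P_0+1$ and $\operatorname{Re}s_0>0$ at $p=P_0+2$.

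Suppose that, for infinitely many $m$, some choice of times makes $\chi_{P_0+1}$ Hurwitz. Step 1 gives (11), and then (18) gives a zero with nonnegative real part, a contradiction. In the same way, for all large $m$, every $\chi_{P_0+2}$ has a zero in $\mathbb H$. The Gauss–Lucas theorem extends both conclusions to higher orders. Thus $P(m)=P_0(m)$ for large $m$, and all the statements follow. $\blacksquare$

**Corollary 1**: The least number of look-ahead times with which point matching stabilizes order $p$ is $p-\kappa p^{1/3}+O(1)$.

Other input shapes, such as steps or exponentials, might need fewer parameters. With any fixed shapes, however, solving the $m$ matching equations for $r=0$ makes $v$ a linear combination of $m$ samples of the free response
$$y_{\rm free}(\tau)=\sum_{k<p}y^{(k)}(t)\frac{\tau^k}{k!}.$$
This fact alone limits the improvement to a constant factor. The argument is in the spirit of Turán's inequality for power sums.

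**Proposition 2**: There is an absolute constant $C$ with the following property. Let $\ell$ be a real linear combination of evaluations at $m$ positive times, with derivatives at repeated times as in (3). If $y^{(p)}=-\ell(y_{\rm free})$ is asymptotically stable, then $p\le Cm$.

**Proof**: Otherwise there is a sequence of stable loops with $m/p\to0$. We work with large $p$ in this sequence. The characteristic polynomial is $s^p+\sum_{k<p}\ell(\tau^k)s^k/k!$. Put $\bar p=\lfloor p/2\rfloor$ and $b_j=\ell(\tau^{2j})$ for $0\le j<\bar p$. The functional $\ell$ annihilates all multiples of $\prod_k(\tau^2-T_k^2)$. So $(b_j)$ satisfies a linear recurrence of order $m$ with positive characteristic roots.

By the Hermite–Biehler theorem, the even part of the characteristic polynomial has only negative real zeros as a polynomial of degree $\bar p$ in $s^2$. Newton's inequalities show that the positive sequence $b_j/[(2j)!\binom{\bar p}j]$ is log-concave. Consecutive values of $(2j)!\binom{\bar p}j$ have the ratio $2(2j+1)(\bar p-j)$. The logarithmic derivative of this ratio is at most $-2/\bar p$ on $[3\bar p/4,\bar p)$.

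Let $l_0=\lfloor\bar p/10\rfloor$ and $j_0=\bar p-1-l_0$. It follows that $\log b_{j_0+l}+l^2/\bar p$ is concave for $|l|\le l_0$. Hence there is $\mu>0$ such that
$$e_l:=\mu^lb_{j_0+l}/b_{j_0}\le\exp(-l^2/\bar p)\qquad(|l|\le l_0).$$
The $e_l$ satisfy a recurrence with positive roots $\rho_1,\dots,\rho_m$.

Put $K(w)=\sum_{|l|\le l_0}e_lw^l$. By the recurrence, the Laurent polynomial
$$K(w)\prod_{k=1}^m\frac{1-\rho_kw}{1+\rho_k}$$
has at most $2m$ nonzero coefficients. Each is a combination of terms $e_l$ with $|l|>l_0-m\ge l_0/2$, and the absolute values of the weights sum to at most one. On $|w|=1$ we have $|1-\rho w|/(1+\rho)\ge|1-w|/2$ for $\rho>0$. Therefore every coefficient of $(1-w)^mK(w)$ is at most $2m\,2^m\exp(-l_0^2/(4\bar p))$ in modulus. Multiplying by the power series of $(1-w)^{-m}$ gives
$$1=e_0\le2m\,2^m\binom{l_0+m}m\exp\Big(-\frac{l_0^2}{4\bar p}\Big).$$
As $m/p\to0$, the right side is $\exp(-p/800+o(p))$, a contradiction. $\blacksquare$

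## IV. Stability Analysis for Least-Squares Matching

Least-squares matching uses the reference over the whole horizon. Nevertheless, for large orders it needs about twice as many parameters as point matching.

**Proposition 3**: For every $\varepsilon>0$ there is $p_0$ such that the following hold for all $p\ge p_0$:

1. If $1\le m\le(2-\varepsilon)p$, then $\Lambda$ has a zero in $\mathbb H$.
2. If $m\ge(2+\varepsilon)p$, then $\Lambda$ is Hurwitz.

**Proof**: In this proof a prime denotes $s\,d/ds$, which equals $\omega\,d/d\omega$ on the axis $s=i\omega$. By (7),
$$\Lambda'''-N^2\Lambda'=s\big(\Lambda''+\Lambda'-p(p+1)\Lambda\big).\tag{20}$$
Hence $q=\Lambda'/\Lambda$ satisfies
$$q''+3qq'+q^3-N^2q=s\big(q'+q^2+q-p(p+1)\big).\tag{21}$$

*Step 1: Instability.* Suppose that $\Lambda$ has no zero in $\mathbb H$ along a sequence with $p\to\infty$ and $N/p\to c\in[1,3)$. Then $q(s)/s$ has positive real part in $\mathbb H$. By (7), $(k+1)\lambda_{k+1}\le\lambda_k$, so
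$$0<q(p\sigma)/p\le\min(1,\sigma)\qquad(\sigma>0).\tag{22}$$
Along a subsequence, $q(p\sigma)/p$ converges locally uniformly in $\mathbb H$ to an analytic function $Y$. Dividing (21) by $p^3$ gives
$$Y(c^2-Y^2)=\sigma(1-Y^2).$$
If $c=1$, then $Y$ is identically $1$, $-1$ or $\sigma$, and each of these contradicts (22).

If $c>1$, then $\sigma=Z(Y(\sigma))$, where $Z(w)=w(c^2-w^2)/(1-w^2)$. By (22), $Y$ takes every small positive value on the positive axis. Thus $Y(Z(w))=w$ for small $w>0$. Now
$$\operatorname{Re}Z(w)=\operatorname{Re}w\,\Big[1-(c^2-1)\frac{|w|^2-1}{|1-w^2|^2}\Big].$$
On the imaginary axis the fraction is at most $1/8$, while $c^2-1<8$. The bracket is therefore positive on that axis, and it is also positive for large $|w|$. A path just to the right of the axis, followed by a large circular arc, joins small positive $w$ to large positive $w$ within $\{\operatorname{Re}Z>0\}$. So $Y(Z(w))=w$ for large $w>0$, which contradicts (22). This proves statement 1.

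*Step 2: Continuation in $N$.* For statement 2, let $N\ge3p$ be a real parameter in (7). For $\omega>0$ define
$$\psi=e^{-i\omega/3}\Lambda(i\omega),\qquad E=|\psi|^2,\qquad J=\operatorname{Im}(\psi'\bar\psi),\qquad H=\operatorname{Im}(\psi''\overline{\psi'}).$$
If $q(i\omega)=a+ib$, then $E'=2aE$ and $J=(b-\omega/3)E$. We prove the stronger property
$$\Lambda\text{ is Hurwitz},\qquad E'>0\ \text{ and }\ J<0\quad\text{for all }\omega>0.\tag{23}$$

Fix $p$. As $N\to\infty$, $\Lambda(N^2s)$ tends to the Bessel polynomial $B(s)=\sum_{k=0}^p\frac{(p+k)!}{(p-k)!\,k!}s^k$. Up to a constant factor, $B$ is the reversal of $\chi_p^0$ with $m=p+1$, so it is Hurwitz by (S1). It also satisfies the classical identity [12, §10.49(iv)]
$$|B(i\omega)|^2=\sum_{k=0}^p\frac{(2k)!\,(p+k)!}{(k!)^2(p-k)!}\,\omega^{2k}.$$
For large $N$, therefore, $\Lambda$ is Hurwitz, $E$ has positive coefficients as a polynomial in $\omega^2$, and $\sup_\omega|q(i\omega)|/\omega=O(N^{-2})$. So (23) holds for large $N$.

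Property (23) is open in $N$. Indeed, $E'/\omega^2$ and $-J/\omega$ are polynomials in $\omega$ of fixed degrees with positive leading coefficients. Their values at zero are
$$\frac{2\lambda_1(2-3\lambda_1)}{N^2-4}\qquad\text{and}\qquad\frac13-\lambda_1.$$
Both are positive, since $\lambda_1=p(p+1)/(N^2-1)<1/3$.

Suppose that, for infinitely many $p$, (23) fails at some $N\ge(3+\varepsilon)p$. For each such $p$ take the largest such $N$. By continuity, $E'\ge0$ and $J\le0$ there. Hence $E\ge1$, so no zero has reached the imaginary axis and $\Lambda$ is still Hurwitz. Consequently $E'$ or $J$ vanishes at some $\omega_0>0$.

*Step 3: $E'$ does not vanish.* Otherwise $a=a'=0$ and $a''\ge0$ at $\omega_0$. The function $q$ is bounded and analytic on the closed right half-plane, and $\operatorname{Re}q\ge0$ on the boundary. So $\operatorname{Re}q\ge0$ in $\mathbb H$, and the Cauchy–Riemann equations give $b'(\omega_0)\ge0$. Also $b>0$ because $\Lambda$ is Hurwitz, and $b\le\omega/3$ because $J\le0$. The real part of (21) at $\omega_0$ now reads
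$$a''=-(\omega_0-3b)b'-\omega_0b<0,$$
a contradiction.

*Step 4: $J$ does not vanish.* In terms of $\psi$, equation (20) is
$$\psi'''+U\psi'+\tfrac12U'\psi=iR\psi,\tag{24}$$
where
$$U=\frac{\omega^2}3-N^2,\qquad R=\frac\omega3\Big(N^2-3p(p+1)-1-\frac{2\omega^2}9\Big).$$
It follows that
$$J'=\operatorname{Im}(\psi''\bar\psi),\qquad J''=H+RE-UJ,\qquad H'=\tfrac12(U'J+RE').$$
Let $\omega_*$ be the positive zero of $R$. At a zero $\omega_0$ of $J$ we have $J'=0$ and $J''\le0$. Both $\psi'/\psi$ and $\psi''/\psi$ are then real, so $H(\omega_0)=0$. This gives $R(\omega_0)\le0$, that is, $\omega_0\ge\omega_*$. Since $H'\le0$ on $[\omega_*,\infty)$, we conclude that
$$H(\omega_*)\ge0.\tag{25}$$

We show that (25) is false for large $p$. Pass to a subsequence with $p/N\to\eta\in[0,1/3)$, and put $\omega=N\rho$. Then
$$U/N^2\to\bar U=\rho^2/3-1,\qquad R/N^3\to\bar R=\frac\rho3\big(1-3\eta^2-2\rho^2/9\big).$$
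At $\rho_*=\lim\omega_*/N$ we have $\bar R=0$ and $\bar U=(1-9\eta^2)/2>0$. On a small closed interval $\mathcal I$ centered at $\rho_*$, the equation
$$\beta^3-\bar U\beta+\bar R=0$$
therefore has three real roots $\beta_1<\beta_2<\beta_3$, with $\beta_1<0<\beta_3$. Their product is $-\bar R$, so $\beta_2>0$ at the left end of $\mathcal I$.

Take any convergent sequence $\rho_p\in\mathcal I$. Normalize the function $\tau\mapsto\psi(N\rho_pe^{\tau/N})$ so that its value and first two derivatives at $\tau=0$ form a unit vector. By (24) and continuous dependence, a subsequence converges in $C^2_{\rm loc}(\mathbb R)$ to a nonzero function $\sum_kA_ke^{i\beta_k\tau}$.

The squared modulus of this limit is nondecreasing, because $E'\ge0$. It is also almost periodic, so it is constant. Hence exactly one $A_k$ is nonzero, since otherwise the term with the largest frequency difference could not cancel.

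It follows that, uniformly on $\mathcal I$, the pair $\big(\psi'/(N\psi),\,\psi''/(N^2\psi)\big)$ is within $o(1)$ of $(i\beta_k,-\beta_k^2)$ for some $k$. For each large $p$, continuity makes $k$ constant on $\mathcal I$. The inequality $J\le0$ at the left end forces $k=1$. Therefore
$$\frac{H(\omega_*)}{N^3E(\omega_*)}\to\beta_1(\rho_*)^3<0,$$
which contradicts (25). Thus (23) holds for all large $p$ and all $N\ge(3+\varepsilon)p$. $\blacksquare$

**Corollary 2**: The least control order for which the controller of [6] has asymptotically stable tracking-error dynamics is $(2+o(1))p$ as the relative degree $p$ tends to infinity.

In particular, a control order within a bounded distance of the relative degree fails for all large relative degrees.

## V. Stability Analysis for the Dynamical Controller

We now return to nonlinear plants and finite solver speed. The arguments follow the usual singular perturbation pattern [13]. Let $\mathcal G_c$ be the family of references for which each $r_i$ has continuous derivatives of orders $0,\dots,p_i+m_i$, all bounded by $c$.

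**Proposition 4**: Let Assumption 1 hold, and use either form of matching with any horizon.

1. If the polynomials of Lemma 1 are Hurwitz for all outputs, the DNRC is $\alpha$-stable over every compact $\mathcal F$ and every $\mathcal G_c$. For large $\alpha$, each output satisfies
$$\limsup_{t\to\infty}|y(t)-r(t)|\le C_1T^{p+m}\|r^{(p+m)}\|_\infty+C_2/\alpha.\tag{26}$$
Here $C_1$ depends only on $p$, $m$, the form of matching and the ratios $T_j/T$, and $C_2$ is independent of $\alpha$.
2. If one of the polynomials has a zero in $\mathbb H$, the DNRC is not $\alpha$-stable over any $\mathcal F$ with nonempty interior, even for $r=0$.

**Proof**: Put $e=g-\mathbf r$. In the coordinates of Lemma 1, the loop is
$$\dot z=A_cz+B_c(\mathbf r+e),\qquad\dot e=-\alpha e+\Psi(z,\mathbf r+e)-\dot{\mathbf r}.\tag{27}$$
The function $\Psi=(\partial g/\partial x)f$ is smooth and independent of $\alpha$. The eigenvalues of $A_c$ are the zeros of the polynomials in question.

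Suppose that $A_c$ is Hurwitz. Choose $\bar e$ larger than the supremum of $\|e(0)\|$ over $\mathcal F$ and $\mathcal G_c$. As long as $\|e\|\le\bar e$, the first equation bounds $z$ independently of $\alpha$. This gives a bound $\|\Psi-\dot{\mathbf r}\|\le C_0$. If $\alpha>C_0/\bar e$, the second equation prevents $\|e\|$ from reaching $\bar e$. This proves $\alpha$-stability, and it gives
$$\|e(t)\|\le\exp(-\alpha t)\|e(0)\|+C_0/\alpha.\tag{28}$$

For (26), first let $T=1$. Subtract from $\tilde y$ the Taylor polynomial of $r(t+\tau)$ of degree $p+m-1$. The derivatives of the difference at $\tau=0$, up to order $p$, are those of $y-r$. Its $m$ matching values are $O(\|e\|+\|r^{(p+m)}\|_\infty)$. By the proof of Lemma 1, the closed-loop differential operator applied to $y-r$ is a fixed linear combination of these values. The Hurwitz property and (28) give (26), and rescaling time gives the general case.

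For statement 2, let $r=0$ and suppose that the loop is $\alpha$-stable. Then $\Psi$ is uniformly bounded along trajectories, so (28) holds. By (27), $z(t)\to\exp(A_ct)z(0)$ as $\alpha\to\infty$, for each $t$. Thus $\exp(A_ct)z(0)$ is bounded in $t$ for an open set of $z(0)$. This is impossible when $A_c$ has an eigenvalue in $\mathbb H$. $\blacksquare$

Together with (S1), this removes the restriction to order four explicitly.

**Corollary 3**: Every plant satisfying Assumption 1 is $\alpha$-stable over every compact $\mathcal F$ and every $\mathcal G_c$ under point matching with $m_i=\max(1,p_i-3)$ coincident times, for any horizon.

The same polynomials appear when the predictor simulates the plant itself, as in [1]. No flat coordinates are then used, and the plant need not be flat. Define the *simulated predictor* by integrating (1) from $x(t)$ with the input $\sum_{k<m}\vartheta_k(\tau/T)^k$, where $\vartheta_k\in\mathbb R^M$ and $u=\vartheta_0$. Match all outputs as in (3), at times $T_j=T\sigma_j$ with fixed $\sigma_j\in(0,1]$.

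**Assumption 2**: $f(0,0)=0$ and $h(0)=0$. The linearization of (1) at the origin has a vector relative degree $(p_1,\dots,p_M)$, and its zero dynamics are asymptotically stable.

**Proposition 5**: Let Assumption 2 hold, let $r=0$, and form the polynomials $\chi_{p_i}$ from the times $\sigma_j$. For every sufficiently small $T$ there is $\bar\alpha(T)$ such that the following holds for $\alpha>\bar\alpha(T)$. Under the DNRC with the simulated predictor, the origin is locally exponentially stable if all $\chi_{p_i}$ are Hurwitz. It is unstable if one of them has a zero in $\mathbb H$.

**Proof**: The differential of the predictor at the origin is the predictor of the linearized plant. By Lyapunov's indirect method, it suffices to treat that plant. In its normal form [14],
$$y_i^{(p_i)}=(Du+F_1z+F_2\eta)_i,\qquad\dot\eta=A_0\eta+F_3z,$$
where $z$ lists the $y_i^{(k)}$ with $k<p_i$, $D$ is invertible and $A_0$ is Hurwitz.

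Put $\hat z_{ik}=T^{k-p_i}y_i^{(k)}$, so that $z=O(T)\hat z$. In the variables $(\hat z,\eta)$ and the time $\tau/T$, the prediction equations have coefficients polynomial in $T$. At $T=0$, $\eta$ is constant, and the equations describe chains of integrators driven by $Du+F_2\eta$. This is an arbitrary vector polynomial of degree less than $m$, so Lemma 1 applies. The matching equations are therefore nonsingular for small $T$, and the SNRC gives
$$T\dot{\hat z}=A_c\hat z+O(T)\hat z+O(T)\eta,\qquad\dot\eta=A_0\eta+O(T)\hat z.$$
The eigenvalues of $A_c$ are the zeros of the $\chi_{p_i}$.

Let $A_T$ be the matrix of this linear system. If $A_c$ is Hurwitz, the sum of quadratic Lyapunov functions for $A_c$ and $A_0$ has derivative at most
$$-\|\hat z\|^2/T-\|\eta\|^2+C\|\hat z\|(\|\hat z\|+\|\eta\|),$$
with $C$ independent of $T$. So $A_T$ is Hurwitz for small $T$. If $A_c$ has an eigenvalue in $\mathbb H$, then so does $A_T$ for small $T$, because $TA_T\to\operatorname{diag}(A_c,0)$.

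Finally, in the coordinates $(\hat z,\eta,g)$ the linearized DNRC has the matrix
$$\begin{bmatrix}A_T&X_1\\X_2&X_3-\alpha I\end{bmatrix},$$
with $X_1,X_2,X_3$ independent of $\alpha$. As $\alpha\to\infty$, $n$ of its eigenvalues converge to those of $A_T$, and the others are $-\alpha+O(1)$. $\blacksquare$

## VI. A Sixth-Order Example

Consider a single-input plant of order six that satisfies Assumption 1. With $m=1$, the polynomial $\chi_6$ has zeros in $\mathbb H$ for every horizon. Take $m=2$ with coincident times. The controller then has one extra state, and it matches both $r(t+T)$ and $\dot r(t+T)$. For $T=1$,
$$720\,\chi_6^0(s)=s^6+12s^5+90s^4+480s^3+1800s^2+4320s+5040.$$
The first column of the Routh table is
$$1,\quad12,\quad50,\quad\tfrac{672}5,\quad\tfrac{1980}7,\quad\tfrac{7872}{11},\quad5040.$$
The polynomial is thus Hurwitz, one order beyond the guarantee (S1). By Proposition 4, the DNRC is $\alpha$-stable for every horizon. For references in $\mathcal G_c$, its asymptotic tracking error is $O(T^8)$ in the limit $\alpha\to\infty$.

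Least-squares matching with the same two parameters gives
$$s^6+14s^5+\tfrac{1365}{11}s^4+\tfrac{8736}{11}s^3+3640s^2+10920s+16380.$$
The sixth entry of its first Routh column is negative, so this loop is unstable for every horizon. The advantage of point matching already appears at $m=2$.

## VII. Conclusions

The failure of the Newton-Raphson controller at order five is the first case of a general order barrier. With polynomial prediction and a large number $m$ of look-ahead times, the barrier lies at $m+\kappa m^{1/3}+O(1)$, and coincident times attain it. With least-squares matching it lies asymptotically at $m/2$. Among linear feedbacks formed from $m$ samples of the free response, other input shapes can gain at most a constant factor.

These limits concern controllers whose feedback comes only from matching a prediction to the reference. They do not apply when stabilizing gains are built into the flat model, as suggested in [4]. Our proofs give no numerical values for $m_0$ and $p_0$, and it remains open whether coincident times are optimal for every $m$.
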